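# A Short Proof of the Collision Bounds for Double-Hadamard Hashing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

DHHash, due to Dasgupta, Kumar, and Sarlós, accelerates Euclidean locality-sensitive hashing with two Hadamard transforms. Their main theorem says that $k$ of its hash values collide with nearly the same probability as $k$ independent ones. We give a short, self-contained proof. A Fourier identity reduces the collision probability to a single scalar random variable of mean one. The lower bound is then Jensen's inequality, and the upper bound follows from one exponential moment. The resulting bounds are stronger than the original ones; in particular, the lower bound has no error term.

**Keywords.** Locality-sensitive hashing, Hadamard transform, Collision probability, Characteristic function

## 1. INTRODUCTION

Locality-sensitive hashing (LSH) finds near neighbors by making close points more likely to share a bucket than distant ones. The standard scheme for Euclidean distance [6] builds a key from $k$ independent Gaussian projections, each randomly shifted and rounded. Two points at distance $u$ get the same key with probability $p^k(u)$, where $p(u)$ is the collision probability for one projection. Computing the keys for $L$ tables in dimension $d$ takes $O(dkL)$ time.

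Dasgupta, Kumar, and Sarlós [5] reduced this cost to $O(d\log d+kL)$ with an algorithm called DHHash, which reads all its projections from one structured transform. These projections are dependent, so the collision probability $p_S(u)$ for a set $S$ of $k$ of them is no longer a product. Their main theorem [5, Theorem 5] shows that it is still close to $p^k(u)$.

**Main results.** We prove that

$$p^k(u)\;\le\;p_S(u)\;\le\;p^k\big(u\sqrt{1-\epsilon}\big)+2\delta,\qquad \epsilon=\sqrt{3k/d}\,\ln(1/\delta),$$

for every $\delta\in(0,1)$ for which $\epsilon<1$ (Theorem 2). The theorem of [5] follows in full (Corollary 3).

The proof in [5] controls the entire covariance matrix of the projections. It first bounds every coordinate of the rotated input by the flattening lemma of Ailon and Chazelle [2]. It then applies Bernstein's inequality for sampling without replacement to each covariance, and takes a union bound over pairs. Finally it compares two Gaussian densities, using perturbation bounds for the determinant and the inverse.

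Our proof rests on the fact that the probability of a collision under rounding is a characteristic function. This lets us work with one linear combination of the projections, chosen independently of the hash function. We need only the mean and the lower tail of its conditional variance. The argument uses no flattening lemma, covariance matrix, matrix perturbation, or union bound, and it quotes no concentration inequality.

## 2. RELATED WORK

The only earlier proof of the collision theorem that we know is the one in [5]. The same transform was later used for kernel approximation by Le, Sarlós, and Smola [9]. The closest recent analysis is by Korakitis and Nakos [8], who study quantized inner products. They combine flattening with a matrix Bernstein inequality for random permutations, and bound the relative covariance error in operator norm by $O\big(\sqrt{k\log(d/\delta)\log(k/\delta)/d}\big)$. Thus the $\sqrt{k}$ dependence in our $\epsilon$ already appears in their work. Mahabadi, Silwal, and Wagner [10] treat the transform without the permutation by flattening and the Brascamp–Lieb inequality. That method loses a logarithmic factor in the effective number of independent coordinates, which is too much for the comparison needed here.

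Classical Gaussian inequalities can also shorten the last stage of [5]. Šidák's inequality [13] implies the lower bound $p^k(u)\le p_S(u)$, and Anderson's theorem [3] converts a covariance estimate into an upper bound. This route relies on those two theorems and still requires the covariance estimate. Ours needs none of the three.

Our individual tools are standard. Rahimi and Recht [12] popularized the use of a kernel as a characteristic function, and also used the triangular kernel of a shifted grid. Tan et al. [14] use characteristic functions to study a single projection in another fast LSH scheme. In Lemma 1, the product inequality is a case of negative association [7], the estimate of each factor is the usual one for nonnegative summands [11], and the comparison of random signs with Gaussians is as in Achlioptas [1]. We prove each of these steps where it is used. Averaging a moment of the rotated vector, instead of bounding its largest coordinate, also appears in Ben-Basat et al. [4].

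## 3. BACKGROUND

We write $[d]=\{1,\dots,d\}$ and use $\|\cdot\|$ for the Euclidean norm. The following $d\times d$ matrices are independent:

- $D$ is diagonal with independent uniform $\pm1$ entries;
- $G$ is diagonal with independent standard Gaussian entries $g_1,\dots,g_d$;
- $M$ is the matrix of a uniformly random permutation $\pi$ of $[d]$, with $Me_t=e_{\pi(t)}$.

**Hadamard matrices.** Let $H$ be the Walsh–Hadamard matrix of order $d$, a power of two. We use only that its entries are $\pm1$ and that $H/\sqrt d$ is orthogonal.

**Euclidean LSH.** Fix a bucket width $w>0$. If $b$ is uniform in $[0,w)$, then for real $r,s$ we have $\lfloor (r+b)/w\rfloor=\lfloor (s+b)/w\rfloor$ with probability $\Lambda(r-s)$, where

$$\Lambda(t)=\max(0,\,1-|t|/w).$$

Let $g$ be a standard Gaussian and $f$ its density. For one Gaussian projection, two points at distance $u>0$ collide with probability

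$$p(u)=E[\Lambda(ug)]=\frac2u\int_0^w f(t/u)\,(1-t/w)\,dt. \tag{1}$$

The Fourier transform of $\Lambda$ is $2(1-\cos ws)/(ws^2)$, which is nonnegative and integrable. By Fourier inversion and $\Lambda(0)=1$, the function $\Lambda$ is the characteristic function of the *Fejér density* $(1-\cos ws)/(\pi ws^2)$.

## 4. ALGORITHM DHHash

We first recall the algorithm of [5], with its normalization made explicit. Let $b$ be uniform in $[0,w)^d$ and independent of $D,G,M$.

> **Algorithm 1** DHHash$(x)$
>
> 1. Compute $Tx$, where $T=d^{-1/2}\,HGMHD$.
> 2. Round coordinatewise to get $\zeta(x)=\lfloor (Tx+b)/w\rfloor$.
> 3. For each table, output the coordinates of $\zeta(x)$ in that table's index set $S\subseteq[d]$, where $|S|=k$.

Fix $S$ and two points $x\ne y$, and let $u=\|x-y\|$. As in [5], we write $p_S(u)$ for the probability that $\zeta(x)$ and $\zeta(y)$ agree on $S$, although it may also depend on the direction of $x-y$. Our bounds hold for every $S$, and hence also when $S$ is sampled independently at random.

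The analysis has two steps. We first study a randomly weighted average $Q$ of bounded numbers. We then show that DHHash behaves exactly like a Fourier expansion of the independent scheme with $u^2$ replaced by $u^2Q$.

**LEMMA 1.** *Let $v\in\mathbb R^d$ be a unit vector and let $z=d^{-1/2}HDv$. Let $\alpha_1,\dots,\alpha_d\in[0,k]$ be fixed numbers with average $1$, and let*

$$Q=\sum_{t=1}^d \alpha_{\pi(t)}\,z_t^2 .$$

*Then $E[Q]=1$, and $\Pr[Q<1-\epsilon]\le 2\exp\big(-\epsilon\sqrt{d/(3k)}\big)$ for all $\epsilon>0$.*

**PROOF.** Since $\sum_t z_t^2=1$, $E[\alpha_{\pi(t)}]=1$, and $\pi$ is independent of $z$, we have $E[Q]=1$. Let $\lambda=\sqrt{d/(3k)}$. By Markov's inequality it suffices to show that $E[e^{\lambda(1-Q)}]\le2$.

Fix $D$ and put $X_t=\exp(-\lambda\alpha_{\pi(t)}z_t^2)$. We have $e^{-r}\le1-r+r^2/2$ for $r\ge0$, and $E[\alpha_{\pi(t)}^2]\le k$. Therefore

$$E_\pi[X_t]\le 1-\lambda z_t^2+\lambda^2kz_t^4/2\le\exp\big(-\lambda z_t^2+dz_t^4/6\big). \tag{2}$$

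These bounds may be multiplied. Indeed, suppose $\alpha_i\le\alpha_j$. Exchanging the values $i$ and $j$ maps the permutations with $\pi(t)=i$ bijectively to those with $\pi(t)=j$, and it decreases no $X_s$ with $s\ne t$. So $E_\pi[X_1\cdots X_{t-1}\mid\pi(t)]$ is nondecreasing in $\alpha_{\pi(t)}$, while $X_t$ is nonincreasing in it. Chebyshev's sum inequality for oppositely ordered sequences gives

$$E_\pi[X_1\cdots X_t]\le E_\pi[X_1\cdots X_{t-1}]\;E_\pi[X_t].$$

Multiplying (2) over $t$, and then applying Jensen's inequality with the weights $z_t^2$, we get

$$E_\pi\big[e^{\lambda(1-Q)}\big]\le\exp\Big(\sum_t z_t^2\cdot\frac{dz_t^2}{6}\Big)\le\sum_t z_t^2\,e^{dz_t^2/6}=\frac1d\sum_tF\big(\sqrt d\,z_t\big),$$

where $F(r)=r^2e^{r^2/6}$.

It remains to average over $D$. Each $\sqrt d\,z_t$ is distributed as $\sum_j v_jD_{jj}$. When an even moment of this sum is expanded, only monomials with all exponents even survive. Each such term can only grow if the signs $D_{jj}$ are replaced by independent standard Gaussians, and that replacement turns the sum into a standard Gaussian $g$. Since $F$ is an even power series with nonnegative coefficients,

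$$E\big[e^{\lambda(1-Q)}\big]\le E\big[g^2e^{g^2/6}\big]=(3/2)^{3/2}<2. \qquad\square$$

We can now prove the main theorem.

**THEOREM 2.** *Let $\delta\in(0,1)$ and $\epsilon=\sqrt{3k/d}\,\ln(1/\delta)$. If $\epsilon<1$, then*

$$p^k(u)\;\le\;p_S(u)\;\le\;p^k\big(u\sqrt{1-\epsilon}\big)+2\delta .$$

*The lower bound holds for every $k\le d$, with no condition on $\epsilon$.*

**PROOF.** Let $\xi\in\mathbb R^d$ be independent of the hash function, with independent Fejér-distributed coordinates on $S$ and zeros elsewhere. By independence, for every $\tau\in\mathbb R^d$,

$$\prod_{i\in S}\Lambda(\tau_i)=E_\xi\big[\cos\langle\xi,\tau\rangle\big]. \tag{3}$$

We apply (3) twice, using that $E[\cos(\sigma g)]=e^{-\sigma^2/2}$. All integrands are bounded, so the order of expectations is immaterial.

First let $\tau$ have independent centered Gaussian coordinates of variance $r^2$, where $r>0$. This gives

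$$p^k(r)=E_\xi\big[e^{-r^2\|\xi\|^2/2}\big]. \tag{4}$$

Next let $\tau=T(x-y)$. The left side of (3) is now the collision probability over the choice of $b$. Put $v=(x-y)/u$, $z=d^{-1/2}HDv$, and $a=H^{\top}\xi$. Then

$$\langle\xi,\tau\rangle=u\sum_t a_{\pi(t)}\,z_t\,g_{\pi(t)} .$$

Almost surely $\xi\neq0$, so we may set $\alpha_s=a_s^2/\|\xi\|^2$ and $Q=\sum_t\alpha_{\pi(t)}z_t^2$. Given $\xi$, $D$, and $\pi$, the variable $\langle\xi,\tau\rangle$ is a centered Gaussian of variance $u^2\|\xi\|^2Q$. Hence

$$p_S(u)=E_\xi\,E_{D,\pi}\big[e^{-u^2\|\xi\|^2Q/2}\big]. \tag{5}$$

Fix $\xi$. The $\alpha_s$ have average $1$ because $\|a\|^2=d\|\xi\|^2$. They lie in $[0,k]$ because $|a_s|\le\sum_{i\in S}|\xi_i|\le\sqrt k\,\|\xi\|$. So Lemma 1 applies, and gives $E_{D,\pi}[Q]=1$ and $\Pr_{D,\pi}[Q<1-\epsilon]\le2\delta$. Consequently

$$e^{-u^2\|\xi\|^2/2}\;\le\;E_{D,\pi}\big[e^{-u^2\|\xi\|^2Q/2}\big]\;\le\;e^{-(1-\epsilon)u^2\|\xi\|^2/2}+2\delta .$$

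The left inequality is Jensen's. The right one holds because the integrand is at most $1$ on the event $Q<1-\epsilon$. Averaging over $\xi$ and using (4) and (5) completes the proof. $\square$

To recover the form of the theorem given in [5], we only need to change the arguments of $p$. The parameters there are

$$c=\Theta\big(\log(d/\delta)/d\big),\qquad \gamma=\sqrt{2c\log(d/\delta)}=\Theta\big(\log(d/\delta)/\sqrt d\big).$$

We take $u'$ and the error term of $A_{k,\gamma}$ as they arise in the proof in [5].

**COROLLARY 3** ([5, Theorem 5]). *Suppose that $\gamma=o(k^{-2})$, and put $u'=u\sqrt{(1-k\gamma)/(1-2k\gamma)}$ and $u''=u\sqrt{1-k\gamma}$. There are factors $A_{k,\gamma}=1+O(k^2\gamma)$ and $B_{k,\gamma}=1-\Theta(k^2\gamma)$ such that*

$$-2\delta+B_{k,\gamma}\,p^k(u'')\;\le\;p_S(u)\;\le\;A_{k,\gamma}\,p^k(u')+2\delta .$$

**PROOF.** By (1), the function $r\,p(r)$ is nondecreasing. Thus

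$$p^k(r)\le(s/r)^k\,p^k(s)\qquad\text{for }0<r\le s. \tag{6}$$

Taking $r=u''$ and $s=u$, Theorem 2 gives the lower bound, even without the term $-2\delta$, with

$$B_{k,\gamma}=(1-k\gamma)^{k/2}=1-\Theta(k^2\gamma).$$

For the upper bound, note that $\epsilon\le C\sqrt k\,\gamma=o(1)$ for a constant $C$. Taking $r=u\sqrt{1-\epsilon}$ and $s=u'$ in (6), Theorem 2 gives the claim with

$$A_{k,\gamma}=\left(\frac{1-k\gamma}{(1-2k\gamma)(1-C\sqrt k\,\gamma)}\right)^{k/2}=1+O(k^2\gamma). \qquad\square$$

## 5. CONCLUSIONS

Identities (4) and (5) show that the whole effect of dependence on the collision probability of DHHash is carried by one scalar $Q$. Its mean gives the lower bound, and its lower tail gives the upper bound. Together with (6), Theorem 2 yields

$$p^k(u)\le p_S(u)\le(1-\epsilon)^{-k/2}\,p^k(u)+2\delta .$$

For fixed $\delta$, the multiplicative factor tends to $1$ when $k=o(d^{1/3})$. The hypothesis of [5] requires $k=o\big(d^{1/4}/\sqrt{\log d}\big)$.

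## REFERENCES

[1] D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. Syst. Sci.*, 66(4):671–687, 2003.

[2] N. Ailon and B. Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM J. Comput.*, 39(1):302–322, 2009.

[3] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6:170–176, 1955.

[4] R. Ben-Basat, W. Kuszmaul, M. Mitzenmacher, A. Portnoy, and S. Vargaftik. Quantizing with randomized Hadamard transforms: Efficient heuristic now proven. arXiv:2605.06014, 2026.

[5] A. Dasgupta, R. Kumar, and T. Sarlós. Fast locality-sensitive hashing. In *Proc. KDD*, pages 1073–1081, 2011.

[6] M. Datar, N. Immorlica, P. Indyk, and V. S. Mirrokni. Locality-sensitive hashing scheme based on $p$-stable distributions. In *Proc. SoCG*, pages 253–262, 2004.

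[7] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 11(1):286–295, 1983.

[8] A. Korakitis and V. Nakos. Fast quantized Johnson–Lindenstrauss transforms. arXiv:2610.16289, 2026.

[9] Q. V. Le, T. Sarlós, and A. J. Smola. Fastfood: Approximate kernel expansions in loglinear time. arXiv:1408.3060, 2014.

[10] S. Mahabadi, S. Silwal, and T. Wagner. Random Fourier features in near-linear time. arXiv:2610.14751, 2026.

[11] A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.*, 4(1), 2003.

[12] A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *Proc. NIPS*, 2007.

[13] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, 62:626–633, 1967.

[14] Z. Tan, H. Wang, B. Xu, M. Luo, and M. Du. Fast locality sensitive hashing with theoretical guarantee. arXiv:2309.15479, 2023.
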